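# Complexity Results for Probabilistic Causal Irrelevance in Shallow Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Lukasiewicz proved that deciding probabilistic causal irrelevance in Pearl's structural models is complete for the counting class $\mathbf C_=$. They asked which restrictions on the causal graph, such as bounded depth, make causal relationships tractable. We classify this problem under every combination of bounds on depth, in-degree, out-degree, and domain size. The classification concerns recursive models with uniformly distributed contexts, where the effect may be any set of variables. The problem is $\mathbf C_=$-complete already at depth one, for binary variables with at most three parents and two children. With two parents at depth one, it is polynomial for three-valued variables, but $\mathbf C_=$-complete for four-valued variables. If all four bounds are two, it is co-NP-complete. Every other combination is polynomial or $\mathbf C_=$-complete, and we determine which.

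**Keywords:** Causal model, probabilistic causal irrelevance, bounded depth, trichotomy, exact counting.

## 1 Introduction

A basic question about a causal model is whether intervening on some variables $X$ can change the distribution of other variables $Y$. If it cannot, then $X$ is *probabilistically causally irrelevant* to $Y$. Galles and Pearl [7] studied this relationship in the structural-model approach [13]. It cannot be read off the causal graph, since different influences may cancel.

**Example 1.1 (messengers)** We set a bit $X$, toss two hidden fair coins $Q^0,Q^1$, and announce $X\oplus Q^0\oplus Q^1$. Two messengers each choose one coin at random and report its value, without saying which coin they chose. Let $Y$ consist of the three public bits. Then $X$ is relevant to $Y$, since their parity equals $X$ with probability $3/4$. Suppose now that the second messenger lies whenever she chooses $Q^1$. The two cases in which different coins are chosen then cancel, and $X$ becomes irrelevant to $Y$. The causal graph is unchanged.

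Eiter and Lukasiewicz [5] showed that deciding probabilistic causal irrelevance is $\mathbf C_=$-complete, even for binary variables, bounded in-degree, and the uniform distribution. Their models evaluate a Boolean formula gate by gate, and so have unbounded depth. They proposed looking for tractable classes of causal graphs, and named bounded depth as a candidate [5, Section 6.4].

A depth bound clearly helps if both the in-degree and the size of $Y$ are bounded. We determine how far the hardness result can be strengthened when $Y$ is an arbitrary set, as the definition allows. Keeping the uniform distribution throughout, we obtain the following.

- We identify the five minimal combinations of depth, in-degree, out-degree, and domain size in the $\mathbf C_=$-complete part of the classification. Two of them have depth one. The first has binary variables with at most three parents and two children. The second has at most four values, two parents, and three children per variable.
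- We show that the problem is co-NP-complete if all four parameters are bounded by two.
- We give polynomial algorithms for all remaining cases. The main one is depth one with two parents, three values, and unbounded out-degree. Here the treewidth is unbounded, but relevance always has a witness consisting of a tree and one further observation.

Section 2 fixes notation, and Section 3 states the classification. Sections 4 and 5 treat the intractable and the tractable cases. Section 6 discusses related work and consequences. The details of the three-valued algorithm are in Appendix A.

## 2 Preliminaries

### 2.1 Causal models

A *causal model* $M=(U,V,F)$ has finite disjoint sets $U$ and $V$ of *exogenous* and *endogenous* variables. Each variable $S$ has a finite domain $D(S)$. For each $S\in V$, the set $F$ contains a function that computes $S$ from its *parents* in $U\cup V$. An endogenous variable without parents is thus a constant. Functions are given by tables.

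The *causal graph* has the nodes $U\cup V$ and an edge from each parent to its child. All our models are *recursive*, that is, this graph is acyclic. A *context* is an assignment to $U$, and $P$ always denotes the uniform distribution on contexts.

Let $X,Y,Z\subseteq V$ be pairwise disjoint. We write $Y_{xz}$ for the value of $Y$ after the functions of $X$ and $Z$ are replaced by the constants $x$ and $z$. Then $X$ is *probabilistically causally irrelevant to $Y$ given $Z$*, denoted $(X\not\to Y\mid Z)_P$, iff

$$P(Y_{xz}=y)=P(Y_{x'z}=y)\quad\text{for all }x,x',y,z.$$

We call the variables in $Y$ *observed*, and those in $V\setminus(X\cup Y\cup Z)$ *hidden*.

### 2.2 Complexity classes

A problem is in $\mathbf C_=$ (also written $\mathrm{C_=P}$) iff its Yes-instances are the inputs on which two given #P functions agree. This class contains co-NP. We use two results from [5].

1. Deciding $(X\not\to Y\mid Z)_P$ is in $\mathbf C_=$ (Theorem 5.4 there).
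2. HALFSAT, which asks whether exactly half of all assignments satisfy a Boolean formula, is $\mathbf C_=$-complete (Lemma 5.7 there).

All hardness results refer to polynomial-time many-one reductions.

## 3 The Classification

### 3.1 Definitions

A model has *type* $(d,a,b,q)$ iff every directed path in its causal graph has at most $d$ edges, and every variable in $U\cup V$ has at most $a$ parents, $b$ children, and $q$ values. Here $d,a,b\ge1$ and $q\ge2$ are fixed integers, and $d,b,q$ may also be $\infty$. The problem $\mathrm{PCI}(d,a,b,q)$ is to decide $(X\not\to Y\mid Z)_P$, given $X,Y,Z$ and a model of this type.

**Example 3.1 (messengers continued)** If $(Q^0,Q^1)$ is regarded as one exogenous variable, then our example has type $(1,2,3,4)$.

### 3.2 Results

The following theorem is our main result. Table 1 displays the case of two parents.

**Theorem 3.2 (Trichotomy Theorem)** *Under the uniform distribution, $\mathrm{PCI}(d,a,b,q)$ is*

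*(a) in* P, *if $a=1$, or $b=1$, or $(d,a)=(1,2)$ and at least one of $b=2$ and $q\le3$ holds;*

*(b)* co-NP*-complete, if $d=a=b=q=2$;*

*(c) $\mathbf C_=$-complete in all other cases.*

*Hardness holds even if $X$ is one binary variable with one child, $Z=\emptyset$, and all variables in $Y$ are binary.*

Table 1: Complexity for $a=2$ and $b\ge2$ (entries other than P denote completeness)

| | $b=2,\ q=2$ | $b=2,\ q\ge3$ | $b\ge3,\ q\le3$ | $b\ge3,\ q\ge4$ |
|---|---|---|---|---|
| $d=1$ | P | P | P | $\mathbf C_=$ |
| $d=2$ | co-NP | $\mathbf C_=$ | $\mathbf C_=$ | $\mathbf C_=$ |
| $d\ge3$ | $\mathbf C_=$ | $\mathbf C_=$ | $\mathbf C_=$ | $\mathbf C_=$ |

**Proof.** Part (a) follows from Theorems 5.1 and 5.3, and part (b) is Theorem 4.4. Every other type is componentwise at least one of the five types in Theorem 4.3. Membership in $\mathbf C_=$ holds by [5]. □

## 4 Intractable Cases

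### 4.1 Definitions

A *signed system* is a graph with a bit $s_v$ for each vertex $v$, a set $N$ of *marked* vertices, and a nonzero function $g_e\colon\{0,1\}^2\to\{0,1\}$ for each edge $e$. Its *value* is

$$\Phi=\sum_s(-1)^{\sum_{v\in N}s_v}\prod_{e=vw}g_e(s_v,s_w).$$

The system is *normal* iff the graph is bipartite, all left vertices have degree 2, all right vertices have degree at most 3, and all marked vertices are right vertices of degree 1.

Let $X$ be a binary endogenous variable without parents. Let $\rho_1,\dots,\rho_m$ be bits, called *masks*, each of which is a function of one exogenous variable. Put $\rho=\rho_1\oplus\dots\oplus\rho_m$. A *chain* is a set of observed variables that reveals only $X\oplus\rho$. Let $T_0=X$ and $T_m=0$, and let $T_1,\dots,T_{m-1}$ be new exogenous bits. We use three forms, where $1\le j\le m$.

- The *flat chain* observes $T_{j-1}\oplus\rho_j\oplus T_j$.
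- The *deep chain* observes the same bits, computed through hidden variables $T_{j-1}\oplus\rho_j$.
- The *paired chain* has further new bits $T'_j$, and treats $(T_j,T'_j)$ as one exogenous variable. It observes $T_{j-1}\oplus T_j\oplus T'_j$ and $T'_j\oplus\rho_j$.

These fit the types $(1,3,2,2)$, $(2,2,2,2)$, and $(1,2,3,4)$, respectively. Each reads $X$ once and every mask once.

### 4.2 Results

We first bring HALFSAT into a form with only binary constraints.

**Lemma 4.1** *Deciding whether a normal signed system has value $0$ is $\mathbf C_=$-hard.*

**Proof.** Given a formula $\phi$, introduce a bit for each subformula, with clauses expressing its definition. Each assignment to the atoms extends uniquely to a solution of these clauses. Thus $\phi$ is in HALFSAT iff the sum of $(-1)^{s_\phi}$ over all solutions is $0$.

The indicator of a clause $\ell_1\vee\dots\vee\ell_k$ equals

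$$\sum_{c\in\{0,1\}}(-1)^c\prod_{i=1}^k(1-c\,\ell_i).$$

So the sum is the value of a signed system in which $s_\phi$ and the new bits $c$ are marked. Replace every vertex by a path of copies joined by equality constraints, with one copy per incident edge. Move each mark to an additional copy at an end of the path. Finally, subdivide every edge, using equality on one half. The value is unchanged, and the system is normal. □

The next lemma describes the effect of a chain.

**Lemma 4.2** *Let $Y$ consist of a chain and of variables $W$ that depend neither on $X$ nor on the new variables of the chain. Then $(X\not\to Y\mid\emptyset)_P$ iff*

$$\delta(w):=\mathbb E\big[(-1)^\rho\,\mathbf 1\{W=w\}\big]=0\quad\text{for all }w.$$

**Proof.** Fix $x$ and all exogenous variables other than the new ones of the chain. The observed chain is then uniform among the strings of parity $x\oplus\rho$. Hence the probability of a chain value of parity $p$ together with $W=w$ is $\kappa\,P(\rho=x\oplus p,\ W=w)$, for a constant $\kappa>0$. The difference between $x=0$ and $x=1$ is $\pm\kappa\,\delta(w)$. □

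The difficulty is that irrelevance constrains *every* outcome $w$, so a reduction cannot select a convenient one. We arrange that each $\delta(w)$ is a nonzero multiple of $\Phi$. Roughly, any violated constraint leaves some masking bit unread, which makes its contribution vanish.

**Theorem 4.3** *$\mathrm{PCI}$ is $\mathbf C_=$-hard for each of the types*

$$(2,2,3,2),\quad(3,2,2,2),\quad(2,2,2,3),\quad(1,3,2,2),\quad(1,2,3,4).$$

*Hardness holds under the restrictions in Theorem 3.2. For the last two types, it holds even if $V=X\cup Y$.*

**Proof.** Take a normal signed system. In the *basic model*, the $s_v$ are exogenous bits. For each edge $e=vw$, there is another exogenous bit $R_e$, and we observe

$$W_e=R_e\wedge g_e(s_v,s_w).$$

The masks are all $R_e$ and all $s_v$ with $v\in N$. For fixed $s$, averaging $(-1)^{R_e}\mathbf 1\{W_e=w_e\}$ over $R_e$ gives $\frac12(-1)^{w_e}g_e(s_v,s_w)$. Hence

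$$\delta(w)=\pm c\,\Phi\quad\text{for all }w,\tag{1}$$

for some $c>0$. By Lemmas 4.1 and 4.2, it suffices to obtain (1) within each type.

*Type $(2,2,3,2)$.* Use the deep chain, and compute each $g_e(s_v,s_w)$ in a hidden variable.

*Type $(3,2,2,2)$.* Do the same, but read each $s_v$ of degree 3 through two hidden copies, each having at most two children.

*Type $(2,2,2,3)$.* Use the deep chain and the same copies. For an edge $e=vw$ with left end $v$, introduce the hidden variable $H_e=R_e(1+s_v)\in\{0,1,2\}$. Then $W_e=1$ iff $H_e>0$ and $g_e(H_e-1,s_w)=1$. Its two parents are $H_e$ and either $s_w$ or a copy of $s_w$. Each left bit has two children, and the depth is two.

*Type $(1,3,2,2)$.* Use the flat chain. Only the bits of degree 3 have too many children. Replace each of them by three exogenous bits $s_i$, $i\in\mathbb Z_3$, one for each incident edge. Add exogenous bits $A_i,B_i,R_i$, make each $R_i$ a mask, and observe

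$$K_i=(R_i\oplus B_i)\wedge\mathbf 1\{B_i=A_{i+1}\},\qquad
L_i=\begin{cases}A_i&\text{if }s_i=0,\\ B_i&\text{if }s_i=1.\end{cases}$$

Every exogenous bit now has at most two children.

Fix outcomes $k_i,l_i$. Averaging over $R_i$ gives the factor $\frac12(-1)^{k_i+B_i}\mathbf 1\{B_i=A_{i+1}\}$. Up to a nonzero factor that does not depend on $s$, it remains to sum

$$(-1)^{B_0+B_1+B_2}\prod_i\mathbf 1\{L_i=l_i\}$$

over $B$, where $L_i=B_{i-1}$ if $s_i=0$, and $L_i=B_i$ if $s_i=1$.

If the $s_i$ are not all equal, then $s_i=0$ and $s_{i+1}=1$ for some $i$. No $L_j$ reads this $B_i$, and the sum is $0$. If they are all equal, then the sum is $(-1)^{l_0+l_1+l_2}$, whatever their common value. Thus the three bits act as one, and (1) holds.

*Type $(1,2,3,4)$.* Use the paired chain. Keep the bits $s_v$, with the marked ones as masks, and discard all $R_e$ and $W_e$. For each edge $e$, add an exogenous variable $A_e$ with domain $g_e^{-1}(1)$. It proposes a value $A_e(v)$ for each end $v$ of $e$.

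For each incidence $(e,v)$, add a four-valued exogenous variable $Q=(Q^0,Q^1)$, make $Q^0\oplus Q^1$ a mask, and observe

$$Q^{s_v}\qquad\text{and}\qquad Q^{1-A_e(v)}.$$

Each observation has two parents, and no variable has more than three children.

If $s_v\ne A_e(v)$, then both observations read the same component of $Q$. Averaging over the other component gives $0$. Otherwise they read different components, and outcomes $o,o'$ contribute the factor $\frac14(-1)^{o+o'}$. So only assignments $s$ that satisfy all $g_e$ contribute, each with exactly one choice of the $A_e$. This gives (1). □

The type $(2,2,2,2)$ lies directly below three of these five types. Its complexity is lower because every Boolean function of two arguments factorizes after a suitable recoding of its output.

**Theorem 4.4** *$\mathrm{PCI}(2,2,2,2)$ is* co-NP*-complete. Hardness holds under the restrictions in Theorem 3.2.*

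**Proof.** For each $Y_j\in Y$, there is an injective function $\theta_j$ on $D(Y_j)$ such that $\theta_j(Y_j)$ is a product of unary functions of the parents of $Y_j$. Indeed, if some value occurs exactly once in the table of $Y_j$, take its indicator. Otherwise $Y_j$ is affine modulo 2, and we take $(-1)^{Y_j}$.

The products $\prod_{Y_j\in S}\theta_j(Y_j)$, for $S\subseteq Y$, span all real functions of $Y$. So $X$ is relevant iff there are $x,x',z,S$ for which this product has different expectations under $xz$ and $x'z$. Guess these.

As the depth is two, each parent of $Y_j$ is a root or has only roots as parents. The product therefore consists of unary factors on the exogenous variables and at most one binary factor for each of their children. Each exogenous variable has at most two children, so the binary factors form paths and cycles. Both expectations can thus be computed by multiplying $2\times2$ matrices. This proves membership in co-NP.

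For hardness, take a CNF $\phi$ on $n$ atoms, with three literals per clause. We build independent components, each with hidden variables called *ports*. All letters $b_i$ below denote new exogenous bits.

- The *control* has the $n$ ports $X\oplus b_1,\ b_1\oplus b_2,\dots,b_{n-1}$. We may assume $n\ge2$.
- Each *atom* has three ports, all equal to one new bit. They are supplied by two copies of that bit, one of which is used twice.
- Each *literal* with $k$ occurrences has the $k+1$ ports $b_1,\ b_1\oplus b_2,\dots,b_k$. For $k=0$, its only port is $0$.
- Each *clause* has the ports $b_1b_2,\ b_2b_3,\ b_3b_1$.

Match the ports of each atom with a control port and with one port of each of its two literals. Match the remaining literal ports with the corresponding clause ports. Observe the sum modulo 2 of each matched pair. The model has type $(2,2,2,2)$.

A set $S\subseteq Y$ *selects* the ports of its members. Treat $X$ as a uniform bit. By Fourier expansion, $X$ is relevant iff $\mathbb E[(-1)^{X+\sum_{Y_j\in S}Y_j}]\neq0$ for some $S$. This expectation factorizes over the components. It is nonzero iff $S$ selects

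1. all control ports,
2. an even number of ports of each atom,
3. all or none of the ports of each literal, and
4. at most two ports of each clause.

For the last condition, note that selecting $0,1,2,3$ clause ports gives the factor $1,\frac12,\frac12,0$, respectively. Conditions 1–3 say that exactly one literal of each atom is selected. If we read the selected literals as false, then condition 4 says that $\phi$ is true. So $X$ is irrelevant iff $\phi$ is unsatisfiable. □

## 5 Tractable Cases

By changing one coordinate of $x$ at a time, $(X\not\to Y\mid Z)_P$ holds iff each $X_i\in X$ is irrelevant to $Y$ given $Z\cup(X\setminus\{X_i\})$. We may therefore assume that $X$ is one variable, and compare two fixed values $x\ne x'$.

### 5.1 Definitions

A *network* is a loopless multigraph with a *root* $r$, where $D(r)=\{x,x'\}$. The other vertices are independent uniform variables with two or three values. Each edge $e=uv$ carries a function $f_e$ on $D(u)\times D(v)$. Each vertex may also carry unary functions, called *tests*. Edges and tests are the *observations*. The network is *silent* iff their joint distribution is the same for $r=x$ and $r=x'$.

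A *pair* at $u$ consists of two distinct values $k,l\in D(u)$. Its *rows* on an edge $e=uv$ are $f_e(k,\cdot)$ and $f_e(l,\cdot)$. On this edge, the pair is

- *balanced* iff its rows are permutations of each other,
- *inert* iff they are equal, and
- *active* iff it is balanced but not inert.

There is a *step* over $e$ from $(k,l)$ at $u$ to $(i,j)$ at $v$ iff $\{k,l\}$ is balanced, $i\ne j$, and some value occurs exactly at position $i$ in row $k$ and exactly at position $j$ in row $l$.

A *pinned tree* is a subtree containing $r$, with an ordered pair, the *pin*, at each of its vertices. The pin of $r$ is $(x,x')$, and each tree edge is a step from the pin of the parent to the pin of the child. A *pinned path* is a pinned tree that is a path starting at $r$. A *leak* of a pinned tree is one of the following.

- **L1.** A test at a pinned vertex takes different values on the two entries of the pin.
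- **L2.** A pin is not balanced on an edge leading to a vertex outside the tree.
- **L3.** An edge $e$ joins vertices with pins $(k,l)$ and $(i,j)$, and $f_e(k,i)\ne f_e(l,j)$.

The network *has a leak* iff some pinned tree has one.

### 5.2 Results

We begin with the cases that linear algebra settles. The method is the basis propagation used for the equivalence of probabilistic and tree automata [14, 15].

**Theorem 5.1** *$\mathrm{PCI}(d,a,b,q)$ is in* P *if $a=1$, or $b=1$, or $(d,a,b)=(1,2,2)$.*

**Proof.** Delete the edges into $X\cup Z$. If $a=1$, then the descendants of $X$ are determined by $x$, and no other variable depends on $x$. It suffices to evaluate these descendants.

If $b=1$, then the graph is a forest directed towards its sinks, and only the tree of $X$ matters. For a node $S$, fix values for the members of $Y\cup Z$ among $S$ and its ancestors. Form the vector whose entries, for each $s\in D(S)$ and for each of $x,x'$, give the probability of $S=s$ and the fixed observations under the fixed interventions.

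This vector is a multilinear function of the vectors of the parents, and the choices for different parents are independent. We can thus compute, node by node, a basis chosen among these vectors. It has at most $2|D(S)|$ members, whose entries are probabilities of polynomial bit length. At the sink, irrelevance says that the entries for $x$ and those for $x'$ have the same sum. We check this linear condition on the basis.

If $(d,a,b)=(1,2,2)$, delete the endogenous roots. Under any intervention, the remaining components are independent. Those containing a child of $X$ are paths, and each reads at most one further endogenous root. Try all values of that root if it is in $Z$. Then propagate a basis along the path in the same way, indexing vectors by $x,x'$ and by the value of the current exogenous variable. □

The three-valued case rests on the following characterization.

**Lemma 5.2 (Leak Lemma)** *A network is silent iff it has no leak.*

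**Proof.** For a pinned tree $T$, consider the event that every tree edge shows the value defining its step. If $r=x$, this event says exactly that all vertices of $T$ take the first entries of their pins. If $r=x'$, it says that they take the second entries. Conditional on this event, a leaking observation has different distributions in the two cases. So a silent network has no leak.

For the converse, consider an active pair. Its rows have length at most three. Either their entries are all distinct, or one value occurs once and another occurs twice. In both cases, *all values in the rows, except at most one, define steps*. In particular, every active pair has a step.

For each value, take its indicator vectors in the two rows. These pairs of vectors sum to $(\mathbf 1,\mathbf 1)$. Hence each is a linear combination of $(\mathbf 1,\mathbf 1)$ and of the pairs of unit vectors $(\mathbf e_i,\mathbf e_j)$ for which there is a step to $(i,j)$.

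Now assume that there is no leak. For a pinned tree $T$, let $P_T$ and $P'_T$ fix its vertices to the first and second entries of their pins, respectively, leaving the other vertices uniform. We show by induction on $|S|$ that, for all $T$, every set $S$ of observations has the same distribution under $P_T$ and $P'_T$.

If all arguments of some member of $S$ are pinned, then it is the same constant in both cases, and we remove it.

Suppose next that some $e\in S$ joins a pinned vertex to an unpinned vertex $v$, and that the pin is not inert on $e$. As there is no L2 leak, it is active. The linear combination above expresses $P_T(S=y)$ through the probabilities of the outcomes on $S\setminus\{e\}$, under $T$ and under the extensions of $T$ by a step over $e$. Each extension carries the factor $1/|D(v)|$. The coefficients are the same for $P'_T$, so the induction hypothesis applies.

If neither case occurs, then each member of $S$ is the same function of the unpinned vertices under $P_T$ and $P'_T$. This completes the induction. Taking $T=\{r\}$ shows that the network is silent. □

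With four values, the rows $(0,0,1,1)$ and $(1,1,0,0)$ are balanced and different, but define no step. Such rows occur in Example 1.1 and in the last construction of Theorem 4.3.

**Theorem 5.3** *$\mathrm{PCI}(1,2,\infty,3)$ is in* P.

**Proof.** Fix $z$ and substitute all constants, including one-valued variables. We obtain a network with root $X$, whose other vertices are the exogenous variables and whose observations come from $Y$.

Only the tests depend on $z$, since a variable with a parent in $Z$ has at most one other parent. Pinned trees do not depend on tests, and a leak involves at most one test. By Lemma 5.2, all these networks are therefore silent iff the single network containing all their tests is silent. This network has polynomial size.

It remains to search for a leak. Ordinary reachability among pairs does not suffice, because a walk may return to a vertex with a different pair, which a pinned tree cannot do. Appendix A gives a polynomial algorithm. It first treats networks whose non-root edges can be crossed in both directions, and then reduces the general case to these by a fixed-point computation. □

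## 6 Discussion and Conclusion

### 6.1 Summary

For uniformly distributed contexts, we have determined the complexity of probabilistic causal irrelevance for all types $(d,a,b,q)$. Unless $\mathbf C_==\text{co-NP}$, no parameter of the five types in Theorem 4.3 can be lowered within its range without losing $\mathbf C_=$-hardness.

### 6.2 Related work

The closest result is Theorem 5.4 of [5], which has a singleton $Y$ and unbounded depth. Later work on restricted causal graphs treats actual causes and explanations [6], or evaluates counterfactual probabilities under bounds on treewidth and causal treewidth [9].

A bounded-depth hardness result can also be derived from cryptography. Applebaum, Ishai, and Kushilevitz [3] construct perfect randomized encodings of formulas in which each output depends on four bits. Encoding $X\oplus\phi$ in this way gives $\mathbf C_=$-hardness for the type $(1,4,\infty,2)$. This is the strongest earlier bound at depth one that we know of, and Theorem 4.3 improves it to $(1,3,2,2)$. Our chains are versions of the standard randomized encoding of parity (see [3]). Our masks follow the idea of conditional disclosure of secrets [8].

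Lemma A.2 is a form of a familiar fact on balance in group-labeled graphs; see [11] for stronger results about paths in such graphs. The boundary between three and four values resembles the one for color classes in logical tests of graph isomorphism [4, 10], although our proofs do not use those results. For later work on the complexity of actual causality, see [2].

### 6.3 Applications of results

At fixed depth and in-degree, each variable has boundedly many ancestors. Deterministic causal irrelevance is then polynomial, since it can be checked for each member of $Y$ separately. If all variables are binary, then $Y_x=y$ is a CNF of bounded width in the exogenous variables. So $P(Y_x=y)\ge\frac12$ can also be decided in polynomial time, by Akmal and Williams [1]. In unrestricted models, this threshold problem is PP-complete [5], and thus at least as hard as probabilistic irrelevance. In shallow binary models, the order is reversed.

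The type $(1,3,2,2)$ also yields a statement about sampling. It is $\mathbf C_=$-hard to decide whether two circuits generate the same distribution, even if each output reads at most three random bits, each bit is read at most twice, and the circuits differ only in the negation of one output. Approximating their total variation distance within any multiplicative factor would decide this problem.

### 6.4 Open issues

The Leak Lemma uses uniformity. Our hardness results carry over to the larger class of independent exogenous variables with arbitrary rational marginals. For that class, we leave open the complexity of the types $(1,2,b,3)$ with $b\ge3$.

## A Appendix: Proofs for Section 5

We show that silence of a network can be decided in polynomial time.

An edge at the root on which $\{x,x'\}$ is not balanced is a leak. One on which it is inert amounts to a test at the other end. We thus assume that $\{x,x'\}$ is active on all root edges. An edge between non-root vertices is *two-way* iff both ends have an active pair on it. It is *one-way from $u$* iff only $u$ has one. A network is *reversible* iff all its non-root edges are two-way.

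Consider a step over $e$ from $u$ to $v$. Name the values so that it leads from $(0,1)$ to $(0,1)$, and let $\alpha$ be its defining value. The table of $f_e$, with rows indexed by $D(u)$, then has one of the forms

$$\begin{pmatrix}\alpha&\beta&\gamma\\ \beta&\alpha&\gamma\\ t_0&t_1&t_2\end{pmatrix}\quad(\textit{swap}),\qquad
\begin{pmatrix}\alpha&\beta&\gamma\\ \gamma&\alpha&\beta\\ t_0&t_1&t_2\end{pmatrix}\quad(\textit{rotation}),$$

where $\beta,\gamma\ne\alpha$. If $\beta=\gamma$, the step is of both kinds. The last row or column may be absent; without the last column, the step is only a swap. The step is *exceptional* iff $t_0=t_1=\alpha$. A two-way edge is *exceptional* iff it has an exceptional step.

**Lemma A.1** *In this notation, the following hold.*

*(a) No pair at $v$ is inert on $e$.*

*(b) If the step is not a swap, then $(0,1)$ also steps to $(1,2)$. If it is not a rotation, then $(0,1)$ also steps to $(1,0)$.*

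*(c) If $e$ is two-way and the step is not exceptional, then every balanced pair $(i,j)$ at either end steps to $(i,j)$ at the other end.*

*(d) If $e$ is two-way and the step is exceptional, then $\{0,1\}$ is the only balanced pair at either end, and all steps over $e$ join these two pairs. Moreover, $(0,1)$ at $v$ steps to $(1,0)$ at $u$.*

**Proof.** For (a), the columns differ in the positions of $\alpha$ in the first two rows. For (b), use the value $\beta$.

Now count the occurrences of $\alpha$ in the columns. If $\{i,2\}$ is balanced at $v$, where $i\in\{0,1\}$, then $t_2=\alpha\ne t_i$. If $\{0,1\}$ is balanced at $v$, then both or neither of $t_0,t_1$ equal $\alpha$.

In case (c), $\alpha$ therefore defines all the claimed steps from $v$. As $v$ has a balanced pair, we also have $t_2=\alpha$ or $t_0,t_1\ne\alpha$. So if row 2 is a permutation of row 0, its only $\alpha$ is $t_2$. This gives the steps from $u$.

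In case (d), only $\{0,1\}$ can be balanced at $v$, and so it is. Thus the step is a swap, and the first two columns are $(\alpha,\beta,\alpha)$ and $(\beta,\alpha,\alpha)$. Row 2 contains $\alpha$ at least twice, and so is not a permutation of the other rows. All claims follow. □

Pad every two-valued domain with a dummy value. Each step then extends uniquely to a bijection between the domains, which we call its *link*. The *link graph* of a reversible network has an edge for each link of a step that does not lead into the root. Links can be traversed backwards by taking inverses. A *link path* is a simple path in this graph. If it starts at $r$, then it *carries* $(x,x')$ to an ordered pair at each of its vertices. Lemma A.1 (c) and (d) give the following.

**(T)** If there is no L2 leak, then every link path from $r$ is matched by a pinned path with the same unordered pairs. Over non-exceptional edges, its steps can be chosen to follow the links exactly.

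The *orientation* of an ordered pair $(i,j)$ is the 3-cycle on the padded domain that maps $i$ to $j$. Links act bijectively on unordered pairs and on orientations. A graph of links is *pair-consistent* iff its vertices can be labeled with unordered pairs that are respected by all links, where $r$ gets $\{x,x'\}$. *Orientation-consistency* is defined in the same way, starting from the orientation of $(x,x')$.

A *block* is a connected multigraph with at least two vertices and no cut vertex. Suppose that adding an edge $rz$ to a graph $K$ gives a block. Then the vertices can be ordered from $r$ to $z$ so that every other vertex has an earlier and a later neighbor [12]. Thus every edge of $K$ lies on an increasing path from $r$ to $z$.

**Lemma A.2** *Let $K$ be a connected graph of links with such an ordering. If all increasing paths from $r$ to $z$ carry the same unordered pair (resp., orientation) to $z$, then $K$ is pair-consistent (resp., orientation-consistent).*

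**Proof.** Two increasing paths from $r$ to a vertex $v$ can be continued to $z$ in the same way. Since links are bijections, they carry the same label to $v$. These labels are respected by every link. □

The next lemma reduces the search for L3 leaks in a block to two consistency checks.

**Lemma A.3** *Let a reversible network be a block without L2 leaks. Then it has no L3 leak iff its link graph is pair-consistent or orientation-consistent.*

**Proof.** ($\Leftarrow$) Let an edge join pinned vertices $u$ and $v$, where $v$ is not an ancestor of $u$. The path to $u$ has no L2 leak, so the pin of $u$ is balanced on this edge. It is not inert, by Lemma A.1 (a) or by our assumption on root edges. Hence it has a step, which we name as above.

Under pair-consistency, the step is a swap by Lemma A.1 (b), and the pin of $v$ is $(0,1)$ or $(1,0)$. Under orientation-consistency, it is a rotation, and the pin of $v$ is $(i,i+1)$ modulo 3. In both cases, the table shows that there is no leak.

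($\Rightarrow$) Assume that there is no L3 leak and that the link graph is not pair-consistent. Suppose that $u$ and $v$ lie in one pinned tree, and that the pin of $u$ steps to $(i,j)$ at $v$. The defining value of this step shows that the pin of $v$ agrees with $(i,j)$ in both entries or in neither. On three values, this implies:

**(∗)** The pin of $v$ has the same unordered pair or the same orientation as $(i,j)$.

We first show that no edge $e=uv$ is exceptional. Suppose otherwise, and name the values as in Lemma A.1 (d). Subdivide a link of $e$ by a new vertex $z$. By Lemma A.2, some link path carries a pair other than $\{0,1\}$ to an end of $e$. As there is no L2 leak, this path has already visited the other end, and has done so with the pair $\{0,1\}$. So there is a link path $S$ between $u$ and $v$ that avoids $r$ and does not map $\{0,1\}$ to $\{0,1\}$.

No link path from $r$ can first meet $S$ at an inner vertex. Otherwise, we could continue it along $S$ in either direction, and both continuations would have to arrive with $\{0,1\}$. Since the network is a block, there are thus link paths from $r$ that first meet $S$ at $u$ and at $v$, respectively.

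Continue both along all of $S$. They cross each of its links with different pairs, so no edge of $S$ is exceptional, by Lemma A.1 (d). By (T), both runs can follow the links of $S$ exactly. Each ends with a pair other than $\{0,1\}$. Applying (∗) to the step over $e$ from $u$ shows that $S$ preserves orientation in our naming. Applying it to the step from $(0,1)$ at $v$ to $(1,0)$ at $u$ shows that $S$ reverses orientation. This is a contradiction.

Hence all link paths from $r$ are realized exactly by pinned paths. Consider two such paths that share an initial segment and are then disjoint until their common last vertex. By (∗), they carry the same unordered pair or the same orientation to that vertex.

Choose a link $\lambda$ from $r$ to a neighbor $z$, and order the vertices from $r$ to $z$ as above. Suppose that the link graph is not orientation-consistent. By Lemma A.2, some increasing path $Q$ from $r$ to $z$ carries the orientation opposite to that of $\lambda$. By (∗), *every* such path carries the same unordered pair as $\lambda$.

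Let $Q_1$ be any increasing path from $r$ to $z$, and let $v,w$ be consecutive common vertices of $Q$ and $Q_1$. Obtain $Q'$ from $Q$ by using the segment of $Q_1$ between $v$ and $w$. If $Q$ and $Q'$ have opposite orientations at $w$, then they have the same pair there, by (∗). Otherwise, both have the orientation opposite to $\lambda$ at $z$. They then have the same pair at $z$, and hence again at $w$.

So each segment of $Q_1$ acts on the pair carried by $Q$ as the corresponding segment of $Q$ does. Thus $Q_1$ and $Q$ carry the same pair to $z$. By Lemma A.2, the link graph is pair-consistent, contrary to our assumption. □

**Lemma A.4** *Silence of reversible networks can be decided in polynomial time.*

**Proof.** Suppose first that the network is a block. Root tests are checked directly. Consider a test at $u\ne r$, or an edge $uw$ with $u,w\ne r$. Call a pair at $u$ *good* iff it contains no dummy value and is not separated by the test, or is balanced on the edge, respectively. Good pairs come from an equivalence relation. So if two pairs are good, then all three are.

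By (T), there is an L1 or L2 leak iff, for some such observation, a link path from $r$ carries a pair that is not good to $u$. For an edge, the path must avoid $w$.

To check this, delete $w$ if applicable, and let $K$ be the union of all link paths from $r$ to $u$. We find $K$ by adding an edge $ru$ and taking its block. If $K$ is empty, there is nothing to check. If it is pair-consistent, then exactly one pair arrives, and we test it. Otherwise, at least two pairs arrive, by Lemma A.2, and so all three must be good. If no leak is found, Lemma A.3 decides whether there is an L3 leak. All consistency checks are done by graph search.

In general, discard the components not containing $r$, and process the blocks from the leaves towards $r$. Let $B$ be a leaf block, and let $c$ be its vertex nearest to $r$. For each pair at $c$, decide whether $B$ with root $c$ is silent. No pair at $c$ is inert on an edge of $B$, so either there is an immediate leak or the preceding procedure applies.

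Equality of distributions is an equivalence relation on $D(c)$. Replace $B-c$ by a test at $c$ that reports the equivalence class. Pinned trees enter $B$ only through $c$, so this preserves the existence of a leak, by Lemma 5.2. Eventually, only $r$ remains. □

**Proof of Theorem 5.3 (continued).** Let $G$ be a network, and let $\Gamma$ be the graph of its two-way edges on the non-root vertices. A *cell* is a pair $(m,C)$, where $C$ is a component of $\Gamma-m$, and either $m=r$ or there is a one-way edge from $m$ into $C$. Cells have the following property.

**(S)** If there is no L2 leak, then every pinned path that meets $C$ visits $m$ before $C$.

This is clear for $m=r$. Otherwise, let $mn$ be a one-way edge from $m$ into $C$. By Lemma A.1 (a), no pair at $n$ is balanced on it. A pinned path that first enters $C$ without having visited $m$ could be continued from there, inside $C$, to $n$. This would give an L2 leak.

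The *local network* $G(m,C)$ has root $m$ and further vertices $C$. It contains

1. all edges between $m$ and $C$, all two-way edges inside $C$, and all tests on $C$;
2. a *derived test* for each edge $e=wu$ such that $u\in C$, $w\ne m$, and $w$ has an inert pair on $e$, except when $e$ is one-way and $w\in C$.

The derived test is placed at $u$, and is the common row of the inert pair. It is well-defined, since any two pairs at $w$ intersect. For each pair at $m$, we can decide silence of $G(m,C)$ by treating the root edges as before and applying Lemma A.4.

The procedure REFINE repeats the following operation until no further pair becomes separated. For a cell $(m,C)$, add to $G$ a test at $m$ that separates exactly the pairs for which $G(m,C)$ is not silent. Such a test exists, because equality of distributions is an equivalence relation. The procedure *rejects* iff some test at $r$ finally separates $x$ and $x'$. It runs in polynomial time, as there are polynomially many cells and at most three pairs per vertex.

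*Claim 1. If $G$ is silent, then* REFINE *does not reject.*

We show that each operation preserves silence. Otherwise, some pinned path ends at $m$ with a pair for which $G(m,C)$ has a leak. By (S), this path avoids $C$. So it combines with the local pinned tree to a pinned tree of $G$. The local leak is then a leak of $G$, unless it is a derived test, coming from an edge $e=wu$.

Consider the pinned path to $u$. If it avoids $w$, then the pin of $u$ is balanced on $e$. It is not active, by Lemma A.1 (a), since $w$ has an inert pair. So it is inert, and passes the derived test.

If the path contains $w$, then the pin of $w$ is balanced on $e$. Suppose that it is active. Then $e$ is one-way, so $w\notin C$, and $w$ precedes $m$. A step from $w$ to $u$ now contradicts (S). Hence the pin of $w$ is inert, and a failure of the derived test would be an L3 leak of $G$. This proves Claim 1.

*Claim 2. If the final network has an L1 leak, then* REFINE *rejects.*

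Take a shortest pinned path ending in an L1 leak. If it is nontrivial, let $m\to n$ be its last step outside $\Gamma$. The rest of the path lies in $C$, for a cell $(m,C)$. Thus $G(m,C)$ has a leak for the pin of $m$, and a test separates that pin. This contradicts minimality. So the leak is at $r$.

*Claim 3. If $G$ has an L3 leak but no L2 leak, then* REFINE *rejects.*

Let $e=uw$ be the leaking edge of a pinned tree. By Claim 2, it suffices to find a vertex $m$ of this tree such that some $G(m,C)$ has a leak for the pin of $m$.

Suppose first that $e$ is two-way. Let $c$ be the last common vertex of the tree paths to $u$ and $w$. On the branch from $c$ to $u$, a step outside $\Gamma$ can only start at $c$. Indeed, if the last such step started at $m\ne c$, its cell would contain $u$ and hence $w$. But the path to $w$ avoids $m$, contrary to (S). The same holds for the other branch.

If a first step of a branch is outside $\Gamma$, then the cycle closed by $e$ lies in a local network with root $c$. Otherwise the whole cycle is in $\Gamma$. It then lies in the local network entered by the last step outside $\Gamma$ on the path to $c$. In both cases, we have a local leak.

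Suppose now that $e$ is not two-way. If neither end is an ancestor of the other, then both pins are balanced on $e$. By Lemma A.1 (a), both are then inert, and $e$ does not leak. So let $w$ be an ancestor of $u$. Its pin is balanced on $e$. Let $m\to n$ be the last step outside $\Gamma$ on the path to $u$, and let $(m,C)$ be its cell.

- If $m=w$, then $e$ belongs to $G(m,C)$ and leaks there.
- If $m$ comes after $w$, then (S) shows that $w\notin C$ and that the pin of $w$ is inert on $e$. The derived test of $e$ belongs to $G(m,C)$ and leaks there.
- If $m$ comes before $w$ and $e$ is one-way from $w$, then $e$ and the path from $w$ to $u$ lie in a local network with root $w$, where $e$ leaks.
- Otherwise, $m$ comes before $w$, and $w$ has no active pair on $e$. Its pin is inert, so $u$ has no active pair either, by Lemma A.1 (a). Again, the derived test belongs to $G(m,C)$ and leaks there.

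This proves Claim 3.

Finally, for each non-root vertex $w$, form $G_w$ by deleting $w$ and replacing each edge $uw$ by the test at $u$ that reports the multiset of entries in its row. Every leak of $G_w$ yields a leak of $G$. Every L2 leak of $G$ towards $w$ is an L1 leak of $G_w$. By Lemma 5.2 and Claims 1–3, $G$ is therefore silent iff REFINE rejects neither $G$ nor any $G_w$. This can be checked in polynomial time. □

## References

[1] S. Akmal and R. Williams. MAJORITY-3SAT (and related problems) in polynomial time. In *Proceedings FOCS-21*. arXiv:2107.02748.

[2] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. *Journal of Artificial Intelligence Research*, 58:431–451, 2017.

[3] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in NC⁰. *SIAM Journal on Computing*, 36(4):845–888, 2006.

[4] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

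[5] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. INFSYS Research Report 1843-01-01, TU Wien, 2001. Also *Artificial Intelligence*, 142(1):53–89, 2002. Numbering refers to the report.

[6] T. Eiter and T. Lukasiewicz. Causes and explanations in the structural-model approach: Tractable cases. *Artificial Intelligence*, 170(6/7):542–580, 2006.

[7] D. Galles and J. Pearl. Axioms of causal relevance. *Artificial Intelligence*, 97:9–43, 1997.

[8] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3):592–629, 2000.

[9] Y. Han, Y. Chen, and A. Darwiche. On the complexity of counterfactual reasoning. In *Proceedings IJCAI-23*. arXiv:2211.13447.

[10] N. Immerman and E. Lander. Describing graphs: A first-order approach to graph canonization. In *Complexity Theory Retrospective*, pages 59–81. Springer, 1990.

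[11] Y. Kawase, Y. Kobayashi, and Y. Yamaguchi. Finding a path with two labels forbidden in group-labeled graphs. *Journal of Combinatorial Theory, Series B*, 143:65–122, 2020.

[12] A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, pages 215–232. Gordon and Breach, 1967.

[13] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[14] H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing*, 19(3):424–437, 1990.

[15] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2):216–227, 1992.
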